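# THE STRONGEST MULTIPLIER RULE UNDER MIXED ASSUMPTIONS: DECIDABLE AND UNDECIDABLE CASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programs in $\mathbb R^n$ whose objective, some inequality constraints and $J$ equality constraints are continuous near the solution and differentiable at it, the other constraints being Lipschitz or abstract. The strongest possible multiplier rule uses the gradients of the differentiable functions and complete knowledge of the other constraints, and it accepts these data only if they can occur at a local solution. For semialgebraic data with rational coefficients we prove that this rule is decidable if $J=1$ or $J$ is even. It is undecidable for every odd $J\ge3$, even with one piecewise linear Lipschitz constraint. It is also undecidable whether the usual Fritz John rule for differentiable functions is valid on a given semialgebraic set, even at a Clarke regular point. Finally, when no constraint qualification is assumed, the strongest first order condition for smooth programs with complementarity constraints and the strongest second order condition for smooth programs with equality constraints are undecidable. In all the negative results the number of variables is part of the input.

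**AMS subject classifications.** 90C46, 49J52, 90C33, 03D35, 55S36

**Key words.** necessary optimality conditions, Fréchet differentiability, normal cones, complementarity constraints, abnormal points, undecidability

## 1. Introduction

The Lagrange multiplier rule has been freed from continuous differentiability in two ways. Halkin [11] and Di [8] used topological arguments to treat equality constraints that are continuous near the solution and differentiable only at it. Clarke [7] used a variational argument to treat Lipschitz functions on arbitrary closed sets. Smaller subdifferentials later gave stronger rules; see, for example, Ioffe [14].

Ye [21, 22] combined the two theories, using derivatives for the differentiable functions and subdifferentials for the Lipschitz ones. Her first Fritz John rule [21, Theorem 1.1] excludes Lipschitz equalities and requires a hypertangent to the abstract constraint set. Her second [21, Theorem 1.2] requires all binding constraints to be Lipschitz. Some restriction is needed: an example of Bressan [5], applied to the maximum principle by Sussmann [19], shows that the topological argument can fail for the Clarke cone of a closed set. Sufficient conditions for compatibility of the two approaches were given recently by Motta, Palladino and Rampazzo [16].

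Two questions remain. How strong can a mixed rule be made? On which sets is the usual rule true? We show that neither has an algorithmic answer in general, and we determine for which numbers of differentiable equalities the first one does.

Consider the problem of [21] in $\mathbb R^n$, with the point under examination at the origin:

$$
\begin{array}{lll}
(\mathrm P)&\min&f(x)\\
&\text{s.t.}&g_i(x)\le0\ \ (i=1,\dots,I),\qquad h_j(x)=0\ \ (j=1,\dots,J),\\
&&x\in S:=\{x\in\Omega:\ \phi(x)\le0,\ \psi(x)=0\}.
\end{array}
$$

Here $\phi,\psi$ are Lipschitz vector functions, $\Omega$ is closed and $0\in S$. We discard nonbinding inequalities and assume:

(A) $f,g,h$ vanish at $0$, are continuous near $0$, and are Fréchet differentiable at $0$.

A *datum* is a list $(S,a_0,\dots,a_I,A)$ with $a_i\in\mathbb R^n$ and $A\in\mathbb R^{J\times n}$. It is *realizable* if $0$ is a local solution of (P) for some $f,g,h$ satisfying (A) with

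$$\nabla f(0)=a_0,\qquad \nabla g_i(0)=a_i,\qquad \nabla h(0)=A .$$

It is *polynomially realizable* if $f,g,h$ can be taken to be polynomials. A datum is *semialgebraic* if $a_i$ and $A$ are rational and $S$ is given by a formula in polynomial inequalities with rational coefficients.

Every realizable datum satisfies every necessary condition that sees $f,g,h$ only through their gradients, whatever that condition computes from $\phi,\psi,\Omega$. Realizability is therefore the strongest multiplier rule.

For convex $S$ it coincides with the Fritz John condition. Necessity is the rule of [8]. Conversely, given Fritz John multipliers $(\lambda,\alpha,\beta)\ne0$, add $(\lambda,\alpha,\beta)|x|^2$ to the linear functions $(f,g,h)$. The Lagrangian becomes positive on $S\setminus\{0\}$, so $0$ is a solution.

Our main results are the following.

**THEOREM 1.1.** [The strongest first order rule] *Fix $J\ge0$ and consider semialgebraic data with $J$ differentiable equalities.*

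*(i) If $J=1$ or $J$ is even, there is an algorithm that decides realizability.*

*(ii) If $J\ge3$ is odd, there is no such algorithm, even when $I=0$ and $S$ is the zero set of one piecewise linear function.*

*(iii) If $f,g,h$ are required to be $C^1$, or to be polynomials, realizability is undecidable for every $J\ge3$, for the same kind of data as in (ii).*

Say that *the Fritz John rule holds on $\Omega$* if, for all $I,J$ and all $f,g,h$ satisfying (A) such that $0$ is a local solution of (P) with $S=\Omega$, there are $\lambda\ge0$, $\alpha_i\ge0$, $\beta_j$, not all zero, with

$$0\in\lambda\nabla f(0)+\sum_i\alpha_i\nabla g_i(0)+\sum_j\beta_j\nabla h_j(0)+N(0,\Omega).\tag{1}$$

Here $N$ is the Clarke normal cone. By [21], a hypertangent is sufficient for this.

**THEOREM 1.2.** [Validity of the Fritz John rule] *No algorithm decides whether the Fritz John rule holds on a given closed semialgebraic set $\Omega\ni0$ defined over $\mathbb Q$. This remains true for sets whose contingent and Clarke tangent cones at $0$ both equal $\mathbb R_+\times\mathbb R^3\times\{0\}$, so that their Fréchet, limiting and Clarke normal cones at $0$ coincide.*

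The same phenomenon occurs when all functions are smooth. Programs with complementarity constraints have a long hierarchy of stationarity concepts; see [10, 18, 23]. Second order conditions at abnormal points of smooth programs have also been strengthened repeatedly; see [2].

**THEOREM 1.3.** [Complementarity constraints] *Consider the problem*

$$\min f(x)\quad\text{s.t.}\quad h_1(x)=h_2(x)=h_3(x)=0,\quad 0\le G_k(x)\perp H_k(x)\ge0\ \ (k=1,\dots,m),$$

*in which all functions vanish at $0$. No algorithm decides whether given integer vectors are the gradients at $0$ of $C^1$ functions $f,h,G,H$ for which $0$ is a local solution. The same holds with polynomials in place of $C^1$ functions.*

**THEOREM 1.4.** [Second order conditions] *No algorithm decides, given a linear form $f^0$ and a finite list $h^0$ of quadratic forms, all rational, whether there are $C^2$ functions $f,h$ with second order Taylor polynomials $f^0,h^0$ at $0$ such that $0$ is a local solution of $\min\{f(x):h(x)=0\}$. The same holds with polynomials in place of $C^2$ functions.*

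We use the words *datum* and *realizable* in these two settings as well.

**COROLLARY 1.5.** *In each of the settings of Theorems 1.1(ii), 1.1(iii), 1.3 and 1.4:*

*(i) A procedure, not required to halt, that never rejects a polynomially realizable datum must fail to reject infinitely many nonrealizable data. In particular, no computable necessary condition is the strongest one.*

*(ii) No computable function of the datum bounds the least degree of a polynomial realization, when one exists.*

*Remark 1.* Local optimality in one fully specified polynomial problem is decidable by Tarski's theorem, although NP-hard [17]. What is undecidable here is whether the derivatives alone exclude optimality. Theorems 1.1, 1.3 and 1.4 concern conditions asserted without a constraint qualification. We do not settle the analogue of Theorem 1.1(iii) for $J\le2$.

Sorting jets according to whether they settle a local question goes back to Arnold [1]. A related viewpoint on constraint qualifications appears in Hurwicz and Richter [13]. Our topological input consists of the theorems of Čadek, Krčál, Matoušek, Vokřínek and Wagner [6] and of Vokřínek [20] on extending maps into spheres.

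The closest earlier application of those theorems is by Franek and Krčál [9]. They ask whether a piecewise linear equation remains solvable under all continuous perturbations of a given size, and they find the same dependence on parity. Theorem 1.1 adapts their reductions to perturbations of order $o(|x|)$ and to polynomial perturbations. Theorems 1.2 and 1.4 need different constructions, based on the Hopf and twistor fibrations. Undecidability through squares of cohomology classes, which we use for Theorem 1.4, was exploited for immersions by Manin and Weinberger [15].

Section 2 collects the results we cite. Theorem 1.1 is proved in §3 and Theorem 1.2 in §4. Section 5 treats smooth problems and proves Corollary 1.5.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm. The contingent cone to $\Omega$ at $0$ consists of the limits of sequences $x_k/s_k$ with $x_k\in\Omega$ and $s_k\downarrow0$. The Clarke tangent cone consists of the vectors $d$ such that $\operatorname{dist}(x+sd,\Omega)/s\to0$ as $x\to0$ in $\Omega$ and $s\downarrow0$. The Fréchet and Clarke normal cones are their respective polars, and the limiting normal cone lies between these two.

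Let $\Delta\subset\mathbb R^J$ be a $J$-simplex with integer vertices and with $0$ in its interior. The *extension problem* asks, for finite simplicial complexes $B\subset X$ and a simplicial map $\gamma:B\to\partial\Delta$, whether $\gamma$ extends continuously to $X\to\partial\Delta$.

**PROPOSITION 2.1.**

*(i)* [6, Theorem 1.1(a)] *The extension problem is undecidable for each odd $J\ge3$.*

*(ii)* [20, Theorem 1; 9, Lemma 2.4] *It is decidable for $J=1$ and for each even $J\ge2$.*

*(iii)* [6, Lemma 2.1] *It is undecidable whether a system with integer coefficients*

$$\sum_{i<j}c^k_{ij}x_ix_j=b_k,\qquad k=1,\dots,s,\tag{2}$$

*has an integer solution.*

By simplicial approximation, the choice of triangulation of the target sphere is immaterial. We use two standard facts from homotopy theory [12]:

- Polyhedral pairs have the homotopy extension property. In particular, extendability depends only on the homotopy class of a map.
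- By Hopf's theorem, homotopy classes of maps from a four-dimensional complex $X$ to the sphere $\mathbb S^4$ correspond bijectively to $H^4(X;\mathbb Z)$.

**PROPOSITION 2.2.** [4, Theorems 9.2.1 and 9.3.2] *Compact semialgebraic pairs have semialgebraic triangulations. For a semialgebraic family of pairs, the parameter space has a finite semialgebraic partition such that the family is semialgebraically trivial over each part. Both statements also hold over the real algebraic numbers.*

By Tarski's theorem, first order statements about sets and maps defined over $\mathbb Q$ are decidable. Continuity and being a homeomorphism are such statements. Hence, if a semialgebraic object defined over $\mathbb Q$ with a prescribed first order property is known to exist, we can find one by enumerating formulas and testing each. We call this *search*.

## 3. Proof of Theorem 1.1

Fix a semialgebraic datum. For $w=(r,\varepsilon)$ with $r,\varepsilon>0$, put

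$$
\begin{aligned}
Q_w&=\{x\in S:\ |x|=r,\ \langle a_i,x\rangle\le-\varepsilon r\ \text{ for } i=0,\dots,I\},\\
R_w&=\{x\in Q_w:\ |Ax|\ge\varepsilon r\}.
\end{aligned}
$$

A nonzero polynomial in $(r,\varepsilon)$ has constant sign on

$$W=\{(r,\varepsilon):0<\varepsilon\le\varepsilon_0,\ 0<r\le\varepsilon^N\}$$

if the integer $N$ is large and the rational $\varepsilon_0>0$ is small. To see this, factor out the largest power of $r$ and look at the lowest order term of the remaining factor at $r=0$.

By Proposition 2.2 we can therefore choose $W$ so that the family $(Q_w,R_w)$ is trivial over $W$. Let $r_0=\varepsilon_0^N$, let $(Q_*,R_*)$ be the pair at $w_*=(r_0,\varepsilon_0)$, and write the trivialization as

$$\theta_w:(Q_*,R_*)\to(Q_w,R_w),\qquad \theta_{w_*}=\mathrm{id}.$$

**PROPOSITION 3.1.** *The following are equivalent.*

*(a) The datum is realizable.*

*(b) For each $\varepsilon>0$ and all sufficiently small $r>0$, there is a continuous $\kappa:Q_{(r,\varepsilon)}\to\mathbb R^J\setminus\{0\}$ with $|\kappa(x)-Ax|<\varepsilon r$.*

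*(c) The restriction $A|_{R_*}$ extends to a continuous map $Q_*\to\mathbb R^J\setminus\{0\}$.*

For $J=0$, conditions (b) and (c) say that the sets $Q_{(r,\varepsilon)}$ and $Q_*$ are empty.

*Proof.* Assume (a). For small $r$, the functions $f$ and $g_i$ are negative on $Q_{(r,\varepsilon)}$, so $h$ has no zero there. Take $\kappa=h$ to obtain (b).

Assume (b), and take $w=(r,\varepsilon_0)\in W$ with $r$ small. The straight line homotopy from $\kappa$ to $A$ has no zero on $R_w$. A path from $w$ to $w_*$ in $W$ gives a homotopy without zeros from $A\theta_w$ to $A$ on $R_*$. Thus $A|_{R_*}$ is homotopic to the restriction of $\kappa\theta_w$, and (c) follows.

Assume (c). Put $\omega(x)=|x|^{1+1/N}$ and

$$
\begin{aligned}
Q&=\{x\in S:\ 0<|x|\le r_0,\ \langle a_i,x\rangle\le-\omega(x)\text{ for all }i\},\\
R&=\{x\in Q:|Ax|\ge\omega(x)\}.
\end{aligned}
$$

The trivialization along the curve $(r,r^{1/N})$ identifies $(Q,R)$ with $(0,r_0]\times(Q_*,R_*)$. The map $Ax/|Ax|$ on $R$ extends over the slice $r=r_0$ by (c). Applying homotopy extension successively on the intervals $[r_0/(k+1),r_0/k]$, we extend it to a continuous unit vector field $\beta$ on $Q$.

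Since $Q$ is closed in $\mathbb R^n\setminus\{0\}$, Tietze's theorem gives a bounded continuous extension of $\beta$ to $\mathbb R^n\setminus\{0\}$. Define

$$f=\langle a_0,\cdot\rangle+\omega,\qquad g_i=\langle a_i,\cdot\rangle+\omega,\qquad h=A+\omega\beta,\quad h(0)=0 .$$

These functions satisfy (A) and have the prescribed derivatives.

On $R$, $h(x)$ is a positive multiple of $Ax$. On $Q\setminus R$ we have $|Ax|<\omega(x)=|\omega(x)\beta(x)|$. Thus $h$ has no zero on $Q$. Every $x\in S$ with $0<|x|\le r_0$, $f(x)\le0$ and $g(x)\le0$ belongs to $Q$, and is therefore infeasible. This proves (a). □

*Proof of Theorem 1.1(i).* Find $N,\varepsilon_0,\theta$ by search. If $J=0$, test whether $Q_*$ is empty.

Otherwise find a triangulation of $(Q_*,R_*)$ by search. Subdivide it until the radial projection of $A|_{R_*}$ onto $\partial\Delta$ has a simplicial approximation. The star condition for such an approximation is first order, so it can be tested. Condition (c) is now an instance of the extension problem, and Proposition 2.1(ii) applies. □

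We next encode an instance $(X,B,\gamma)$ of the extension problem, with $X\ne\emptyset$, as a datum. Order the vertices of $X$. Triangulate $Y=X\cup(B\times[0,1])$, where $B=B\times\{0\}$, by adding a copy $v'$ of each vertex $v$ of $B$. The simplices of $Y$ are those of $X$, together with the faces of

$$\{v_0,\dots,v_k,v_k',\dots,v_m'\}\qquad(0\le k\le m,\ \ v_0<\dots<v_m\text{ spanning a simplex of }B).$$

Let $\rho:Y\to X$ be the simplicial retraction $v'\mapsto v$. Call a simplex of $Y$ that is not in $X$ a *collar simplex*.

Realize the vertices of $Y$ as the standard basis of $\mathbb R^n$. Let $t(x)$ be the sum of the coordinates of $x$. Define

$$S=\mathbb R_+Y,\qquad I=0,\qquad \langle a_0,x\rangle=-t(x),\qquad Av=0,\quad Av'=\gamma(v).\tag{3}$$

Thus $A=0$ on $X$ and $A=\gamma\rho$ on $B\times\{1\}$. For a collar simplex $\sigma$, both $A\sigma$ and $\gamma\rho(\sigma)$ lie in the cone over the proper face $\gamma\rho(\sigma)$ of $\Delta$. This cone is closed, convex and pointed.

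Let $\tau$ range over the nonempty vertex sets that do not span a simplex of $Y$, and put

$$\mu(x)=\max\{0,\ \max_\tau\min_{i\in\tau}x_i\},\qquad P_i(x)=\max\{x_i-\mu(x),0\}.\tag{4}$$

The support of $P(x)$ contains no such $\tau$, and $\mu=0$ on $S$. So $P$ is a piecewise linear retraction of $\mathbb R^n$ onto $S$. In particular, $S$ is the zero set of $\psi(x)=\max_i|x_i-P_i(x)|$.

**LEMMA 3.2.** *The following are equivalent.*

*(a) $\gamma$ has a continuous extension $\Gamma:X\to\partial\Delta$.*

*(b) There is a homogeneous polynomial map $E$ of degree at least $2$ such that $A+E$ has no zero on $S\setminus\{0\}$.*

*(c) The datum (3) is realizable.*

*(d) There is a continuous $\kappa:Y\to\mathbb R^J\setminus\{0\}$ with $|\kappa-A|<\operatorname{dist}(0,\partial\Delta)$ on $Y$.*

*Proof.* Assume (a). For every simplex $\sigma$ of $Y$ and every $y\in\sigma$,

$$-\Gamma\rho(y)\notin A(\mathbb R_+\sigma).\tag{5}$$

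If $\sigma\subset X$, the right side is $\{0\}$. Otherwise (5) follows from pointedness.

By compactness, (5) persists when $\Gamma\rho$ is replaced by a sufficiently close polynomial approximation $E$. Since $t=1$ on $Y$, we may multiply the homogeneous parts of $E$ by powers of $t$ and so make $E$ homogeneous of some degree $D\ge2$. For $s>0$ and $y\in Y$,

$$(A+E)(sy)=s\,\big(Ay+s^{D-1}E(y)\big)\ne0 .$$

This proves (b). Under (b), the polynomials $f=-t$ and $h=A+E$ realize the datum, which gives (c).

Under (c), we have $f(sy)<0$ for all $y\in Y$ and small $s>0$. So $\kappa(y)=h(sy)/s$ has no zero on $Y$, and it tends uniformly to $A$ as $s\downarrow0$. This gives (d).

Under (d), the restriction of $\kappa$ to $B\times\{1\}$ is homotopic to $\gamma\rho$ in $\mathbb R^J\setminus\{0\}$. Sliding along the collar shows that $\kappa|_B$ is homotopic to $\gamma$. Since $\kappa|_B$ extends over $X$, (a) follows. □

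*Proof of Theorem 1.1(ii) and (iii).* Part (ii) follows from Lemma 3.2 and Proposition 2.1(i).

For (iii), start from (3) with three equalities. Add variables $z\in\mathbb R^{J-3}$, replace $S$ by $S\times\mathbb R^{J-3}$, and add the equations $z=0$. If $\gamma$ extends, Lemma 3.2(b) gives a polynomial realization.

Conversely, in a $C^1$ realization the added equations have a $C^1$ solution $z=z(x)=o(|x|)$, by the implicit function theorem. Substituting it gives a realization of (3), so $\gamma$ extends. □

## 4. The Fritz John Rule on Sets Without Hypertangents

To prove Theorem 1.2, we enlarge the cone (3) so that one can move in every direction of $\mathbb R^3$ from each of its points, without changing the answer to the extension problem. We then flatten the enlarged cone onto a half-space of $\mathbb R^4$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $u=(u_1,u_2)\in\mathbb C^2$ put

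$$\Phi(u)=\frac{(2u_1\bar u_2,\ |u_1|^2-|u_2|^2)}{|u|},\qquad \Phi(0)=0,$$

$$\chi(u)=\operatorname{Re}u_1-|\operatorname{Im}u_1|-|u_2|,\qquad C=\{u:\chi(u)\le0\},\qquad b=(1,0).$$

The map $\Phi$ is the cone over the Hopf map. It is Lipschitz and onto, satisfies $|\Phi(u)|=|u|$, and is invariant under $u\mapsto e^{i\theta}u$. The function $\chi$ is $2$-Lipschitz, and $\chi(sb)=s$ for $s\ge0$.

**LEMMA 4.1.** *For all $u\in C$ and $\xi\in\mathbb R^3$ there is $u'\in C$ with $\Phi(u')=\xi$ and $|u'-u|\le4|\xi-\Phi(u)|$.*

*Proof.* Put $\delta=|\xi-\Phi(u)|$. Choose $v\in\Phi^{-1}(\xi)$ whose Hermitian product with $u$ equals $c|u||v|$ with $c\in[0,1]$. Then

$$\langle\Phi(u),\Phi(v)\rangle=(2c^2-1)|u||v|\le c|u||v| .$$

Hence $|u-v|\le\delta$, and so $\chi(v)\le2\delta$. If $v\in C$ we are done.

Otherwise $|v_1|>|v|/\sqrt2$ and $\alpha:=|\arg v_1|<\pi/4$. Multiply $v$ by a unit scalar so as to increase $\alpha$. The value $\chi=|v_1|(\cos\alpha-\sin\alpha)-|v_2|$ decreases at rate at least $|v_1|$, and it is nonpositive at $\alpha=\pi/4$. We therefore reach $C$ after moving a distance at most $2\delta|v|/|v_1|\le2\sqrt2\,\delta$. □

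For $\xi=(\zeta,\tau)$ with $r=|\xi|>0$, define

$$
\begin{aligned}
\ell_+(\xi)&=-\sqrt{\tfrac{r}{2(r+\tau)}}\,(r+\tau,\ \bar\zeta)&&(\tau>-r),\\
\ell_-(\xi)&=\sqrt{\tfrac{r}{2(r-\tau)}}\,(\zeta,\ r-\tau)&&(\tau<0).
\end{aligned}
$$

Direct substitution shows that these are right inverses of $\Phi$ with values in $C$. They are smooth and positively homogeneous, and their open domains cover $\mathbb R^3\setminus\{0\}$.

Let $\Delta$ have vertices $(1,0,-1)$, $(0,1,-1)$, $(-1,-1,-1)$ and $(0,0,3)$. The bottom facet lies in the domain of $\ell_-$, and the other facets lie in the domain of $\ell_+$. So the cone over each facet carries a Lipschitz semialgebraic right inverse of $\Phi$ with values in $C$, extended by $0$ at $0$.

Take $Y,S,A$ from (3), with $J=3$. For a collar simplex $\sigma$, choose a facet containing $\gamma\rho(\sigma)$, call its right inverse $\ell_\sigma$, and put $m_\sigma=\ell_\sigma\circ A$ on $\mathbb R_+\sigma$. For $\sigma\subset X$ put $m_\sigma=0$. In both cases $\Phi\circ m_\sigma=A$.

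Introduce a variable $w=(w_\sigma)$ with one component in $\mathbb C^2$ for each simplex of $Y$. For $(x,u)\in\mathbb R_+\sigma\times C$ set

$$\iota_\sigma(x,u)=(x,\Phi(u),w),\qquad w_\sigma=u-m_\sigma(x),\quad w_{\sigma'}=0\ \ (\sigma'\ne\sigma).$$

Each $\iota_\sigma$ is a positively homogeneous Lipschitz embedding with closed image. Let $V$ be the union of these images. The cone $V$ contains all points $(x,Ax,0)$ with $x\in S$. Different images meet only at such points, since a common point must have $w=0$.

For $z=(x,\xi,w)\in V$ put

$$\Pi z=(t(x),\xi),\qquad\nu(z)=t(x)+|\xi|,\qquad\Theta(z)=(\Pi z,\ \nu(z)z),$$

and define

$$\Omega=\Theta(V),\qquad T=\mathbb R_+\times\mathbb R^3.$$

On $V$ the quantities $|z|$, $\nu(z)$ and $|\Pi z|$ are comparable. Hence $\Theta$ is a proper homeomorphism onto $\Omega$, and

$$\Theta(z)=(\Pi z,0)+O(|z|^2).\tag{6}$$

The set $\Omega$ is closed and semialgebraic, and a formula for it can be computed from $(X,B,\gamma)$. We denote its first four coordinates by $(t,\xi)$.

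**LEMMA 4.2.** *The contingent and Clarke tangent cones to $\Omega$ at $0$ both equal $T\times\{0\}$.*

*Proof.* By (6) the contingent cone is contained in $T\times\{0\}$. It remains to show that every vector of $T\times\{0\}$ is Clarke tangent.

Fix $d=(d_0,d')\in T$. Given $z=\iota_\sigma(x,u)$ and $s>0$, add $sd_0$ times a vertex of $\sigma$ to $x$, and apply Lemma 4.1 with $\xi=\Phi(u)+sd'$. This gives $z'\in V$ with $\Pi z'=\Pi z+sd$ and $|z'-z|=O(s)$, uniformly in $z$. Therefore

$$|\Theta(z')-\Theta(z)-s(d,0)|=|\nu(z')z'-\nu(z)z|=O\big(s(|z|+s)\big).\qquad\square$$

**LEMMA 4.3.** *If $\gamma$ extends, the Fritz John rule fails on $\Omega$ for a problem with $I=0$ and $J=3$.*

*Proof.* Consider the datum on $\Omega$ in which the objective has derivative $-t$ and the equalities have derivative $\xi$. By Lemma 4.2, inclusion (1) forces $\beta=0$ and $\lambda=0$. We must show that this datum is realizable.

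Let $\Gamma$ extend $\gamma$, let $s>0$, and put $\kappa_0=A+s\Gamma\rho$ on $Y$. By (5), $\kappa_0$ has no zero. For each simplex $\sigma$ we construct a continuous $\kappa_\sigma:\sigma\times C\to\mathbb R^3\setminus\{0\}$ such that

$$\kappa_\sigma(y,m_\sigma(y))=\kappa_0(y),\qquad|\kappa_\sigma(y,u)-\Phi(u)|\le cs,\tag{7}$$

with $c$ independent of $s$.

*Case 1: $\sigma\subset X$.* Choose a homotopy $\Gamma_\theta:\sigma\to\mathbb R^3\setminus\{0\}$, $\theta\in[0,1]$, from $\Gamma|_\sigma$ to the constant $\Phi(-b)$. Set

$$\kappa_\sigma(y,u)=\begin{cases}s\,\Gamma_{|u|/s}(y),&|u|\le s,\\ \Phi\big((1-s/|u|)u-sb\big),&|u|\ge s.\end{cases}$$

The formulas agree at $|u|=s$, and (7) holds. The second expression is nonzero because $(1-s/|u|)u\in C$ while $sb\notin C$.

*Case 2: $\sigma$ is a collar simplex.* Now $\kappa_0(y)$ lies in the facet cone on which $\ell_\sigma$ is defined. So $D(y)=\ell_\sigma(\kappa_0(y))-m_\sigma(y)$ satisfies $|D|\le c_1s$ for a constant $c_1$. Put $c_2=2c_1+3$ and

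$$\delta=\min\{|u-m_\sigma(y)|,s\},\qquad U=u+(1-\delta/s)D(y),\qquad\kappa_\sigma(y,u)=\Phi(U-c_2\delta b).$$

Again (7) holds. If $\delta=s$, then $U=u\in C$. If $\delta<s$, then $U$ is within $(1+c_1)\delta$ of the point $\ell_\sigma(\kappa_0(y))\in C$. In either case $\chi(U)\le2(1+c_1)\delta$.

An equality $U=c_2\delta b$ would give $\chi(U)=c_2\delta$, hence $\delta=0$ and $U=0$. But for $\delta=0$ we have $U=\ell_\sigma(\kappa_0(y))\ne0$. So $\kappa_\sigma$ has no zero.

By (7), the maps $\kappa_\sigma\circ\iota_\sigma^{-1}$ agree on overlaps. They define a continuous map $\hat\kappa$ without zeros on $V\cap\{t=1\}$, with $|\hat\kappa-\xi|\le cs$. On $\Omega\cap\{t>0\}$ set

$$\kappa(\Theta(z))=t\,\hat\kappa(z/t).$$

This map is continuous, has no zero, and satisfies $|\kappa-\xi|\le cst$. Taking $cs<\varepsilon$ verifies condition (b) of Proposition 3.1. □

**LEMMA 4.4.** *If $\gamma$ does not extend, the Fritz John rule holds on $\Omega$.*

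*Proof.* Suppose that $0$ is a local solution at which (1) fails. Let $a_0,\dots,a_I$ and $M:\mathbb R^4\to\mathbb R^J$ be the restrictions to $\mathbb R^4\times\{0\}$ of the derivatives of $f,g_1,\dots,g_I$ and $h$. By Lemma 4.2 and separation, the convex cone

$$\{(\langle a_0,d\rangle,\dots,\langle a_I,d\rangle,Md):d\in T\}+\mathbb R_+^{I+1}\times\{0\}$$

is the whole space. Thus $MT=\mathbb R^J$, and some $d\in T\cap\ker M$ has $\langle a_i,d\rangle<0$ for all $i$.

The convex set $M(\operatorname{int}T)$ is dense in $\mathbb R^J$, so it equals $\mathbb R^J$. Hence $\ker M$ meets $\operatorname{int}T$. After a small change of $d$ within $\ker M$ and a rescaling, we may assume that $d=(1,\xi_0)$.

It follows that $M_0=M(0,\cdot)$ maps $\mathbb R^3$ onto $\mathbb R^J$, that $J\le3$, and that $M(1,\xi)=M_0(\xi-\xi_0)$. If $J<3$, then $\dim\ker M\ge2$, and we may also arrange that $\xi_0\ne0$.

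*Case 1: $\xi_0\ne0$.* Let $\ell$ be one of $\ell_\pm$ that is defined near $\xi_0$. Fix a vertex $y$ of $Y$ and put $z(\xi)=\iota_{\{y\}}(y,\ell(\xi))$, so that $\Pi z(\xi)=(1,\xi)$. Let $\xi$ range over a small closed ball centered at $\xi_0$, in a $J$-dimensional affine subspace on which $M_0$ is bijective.

By (6), $f$ and all $g_i$ are negative at $\Theta(sz(\xi))$ for small $s>0$. Also $h(\Theta(sz(\xi)))/s$ tends uniformly to $M_0(\xi-\xi_0)$. Brouwer's theorem gives a zero of this map for every small $s$. This contradicts local optimality.

*Case 2: $\xi_0=0$ and $J=3$.* For $y\in Y$ put

$$z_s(y)=\Theta(s(y,Ay,0)),\qquad\kappa_s(y)=M_0^{-1}h(z_s(y))/s.$$

By (6), $\kappa_s\to A$ uniformly on $Y$. Choose $\eta>0$ such that $\langle a_i,(1,\xi)\rangle<0$ for all $i$ and all $|\xi|\le\eta$.

Let $s$ be small. Where $|Ay|\le\eta$, the functions $f$ and $g_i$ are negative at $z_s(y)$, so optimality gives $\kappa_s(y)\ne0$. Where $|Ay|\ge\eta$, uniform convergence gives $\kappa_s(y)\ne0$. By Lemma 3.2(d), $\gamma$ extends, a contradiction. □

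Theorem 1.2 follows from Lemmas 4.2–4.4 and Proposition 2.1(i).

## 5. Multiplier Rules for Smooth Problems

*Proof of Theorem 1.3.* Take the datum (3) with $J=3$. Since $\min\{a,b\}=-\max\{-a,-b\}$, formula (4) can be evaluated by a finite recursion

$$z_k=\max\{l_k,l_k'\},\qquad k=1,\dots,m,$$

where $l_k,l_k'$ are integer linear forms in $(x,z_1,\dots,z_{k-1})$. The vector $P(x)$ is a subvector $\pi z$ of the result. In the variables $(x,z)$, prescribe the gradients of the linear functions

$$G_k=z_k-l_k,\qquad H_k=z_k-l_k',\qquad f=-t(\pi z),\qquad h=A\pi z .$$

The complementarity conditions for these $G_k,H_k$ are equivalent to the recursion.

Suppose that $\gamma$ extends. Keep $f,G,H$ and replace $h$ by $(A+E)(\pi z)$, with $E$ as in Lemma 3.2(b). Every feasible point has $\pi z=P(x)\in S$, hence $\pi z=0$ and $f=0$. This is a polynomial realization.

Conversely, let $\tilde f,\tilde h,G+e,H+e'$ be a $C^1$ realization. Denote by $Z(x,u,u')$ the result of the recursion $z_k=\max\{l_k-u_k,\ l_k'-u_k'\}$. The map $Z$ is Lipschitz and $Z(0,0,0)=0$. The complementarity conditions of the realization read

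$$z=Z\big(x,e(x,z),e'(x,z)\big).$$

The functions $e,e'$ vanish at $0$ and have arbitrarily small Lipschitz constants near $0$. By the contraction principle, this equation has a Lipschitz solution $z(x)$ near $x=0$ with $z(0)=0$. It follows that $z(x)=Z(x,0,0)+o(|x|)$, and so $\pi z(x)=x+o(|x|)$ for $x\in S$.

For $y\in Y$ and small $s>0$ we have $\tilde f(sy,z(sy))=-s+o(s)<0$, uniformly in $y$. Optimality implies that $\tilde h(sy,z(sy))/s$ has no zero on $Y$. This map tends uniformly to $A$, so $\gamma$ extends by Lemma 3.2(d). Proposition 2.1(i) completes the proof. □

Theorem 1.4 rests on a system of eleven quadratic equations whose rank is deficient by three along its zero set.

Let $\Lambda=\Lambda^2\mathbb R^5$ and let $*$ be the Hodge star of $\mathbb R^5$. For $p\in\mathbb S^4$, consider the operator $T_p\omega=*(p\wedge\omega)$ on $\Lambda$. It is zero on $p\wedge p^\perp$, and it is the Hodge star of $p^\perp$ on $\Lambda^2p^\perp$. So $T_p$ is symmetric, and the spaces

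$$\mathcal E_p=\ker(1-T_p)$$

form the rank three bundle $\mathcal E$ of self-dual forms on $\mathbb S^4$.

The unit sphere bundle of $\mathcal E$ is the twistor fibration $\varpi:\mathbb{CP}^3\to\mathbb S^4$; see [3]. By the Gysin sequence, $\varpi^*$ is an isomorphism on $H^4$. Choose generators $c\in H^2(\mathbb{CP}^3;\mathbb Z)$ and $o\in H^4(\mathbb S^4;\mathbb Z)$ with $\varpi^*o=c^2$.

We identify $\mathbb S^4$ radially with the boundary of a rational $5$-simplex.

**LEMMA 5.1.** *No algorithm decides, given a finite complex $X$ of dimension at most four and a simplicial map $\gamma:X\to\mathbb S^4$, whether $\gamma^*\mathcal E$ has a continuous section without zeros.*

*Proof.* Such a section exists exactly when $\gamma$ lifts through $\varpi$. A lift makes $\gamma^*o$ the square of a class in $H^2(X;\mathbb Z)$.

Conversely, since $\dim X\le4$, every class in $H^2(X;\mathbb Z)$ is $\kappa^*c$ for some $\kappa:X\to\mathbb{CP}^3$. If its square is $\gamma^*o$, then $\varpi\kappa$ is homotopic to $\gamma$ by Hopf's theorem. Homotopy lifting then gives a lift of $\gamma$.

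Given a system (2), take a wedge of $2$-spheres, one for each unknown. For each $k$, attach a $4$-cell along the sum of Whitehead products $\sum_{i<j}c^k_{ij}[\iota_i,\iota_j]$, where $\iota_i$ is the inclusion of the $i$th sphere. The groups $H^2$ and $H^4$ of this complex are free, with bases $u_i$ and $w_k$ such that

$$u_i^2=0,\qquad u_iu_j=\sum_kc^k_{ij}w_k\quad(i<j).$$

By Hopf's theorem there is $\gamma$ with $\gamma^*o=2\sum_kb_kw_k$. This class is a square exactly when (2) has an integer solution.

Up to homotopy, the complex and the map can be taken simplicial, with the dimension unchanged [12, §2.C]. Simplicial cohomology rings and induced maps are computable. So we can find such a pair $(X,\gamma)$ by enumerating complexes, simplicial maps and bases until the stated relations hold. Now apply Proposition 2.1(iii). □

*Proof of Theorem 1.4.* Let $(X,\gamma)$ be as in Lemma 5.1, with the vertices of $X$ forming the standard basis of $\mathbb R^n$.

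*Step 1: the equations.* For $y=(x,p,\omega)\in\mathbb R^n\times\mathbb R^5\times\Lambda$ put

$$Q(y)=\big(|p|^2-1,\ \omega-*(p\wedge\omega)\big).$$

Its zero set $Z=\{y:|p|=1,\ \omega\in\mathcal E_p\}$ is a closed submanifold of codimension $8$. So $\nabla Q(y)$ has rank at most $8$ for $y\in Z$. Its range contains the seven-dimensional space $\{0\}\times\mathcal E_p^\perp$ and a vector with nonzero first component. Consequently, for $y\in Z$,

$$\ker\nabla Q(y)=T_yZ,\qquad\operatorname{range}\nabla Q(y)\cap(\{0\}\times\mathcal E_p)=\{0\}.\tag{8}$$

Define $P$ by (4) with $X$ in place of $Y$. Then $r(x)=P(x)/t(P(x))$ retracts $\{P\ne0\}$ onto $X$. The open set

$$O=\{y:\ P(x)\ne0,\ |p-\gamma(r(x))|<1\}$$

contains the compact set $\hat X=\{(x,\gamma(x),0):x\in X\}\subset Z$.

There are rational quadratic polynomials $q_1,\dots,q_m$, all negative on $\hat X$, such that

$$W=\{y:q_i(y)\le0\text{ for all }i\}$$

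is a compact subset of $O$. Indeed, let $q_1\le0$ describe a large ball. Cover the part of this ball outside $O$ by finitely many open rational balls whose closures miss $\hat X$, and let the other inequalities describe their complements. Such polynomials can be found by search.

With slack variables $s\in\mathbb R^m$, put $z=(y,s)$ and

$$F(z)=\big(Q(y),\ q_1(y)+s_1^2,\dots,q_m(y)+s_m^2\big).$$

Our datum, in the variables $(\tau,z)$, is

$$f^0=-\tau,\qquad h^0(\tau,z)=\tau^2F(z/\tau).$$

The components of $h^0$ are rational quadratic forms.

*Step 2: a section without zeros gives a polynomial realization.* On $Z\cap O$, the map $y\mapsto p$ is homotopic in $\mathbb S^4$ to $y\mapsto\gamma(r(x))$, since the two values are never antipodal. Hence a section of $\gamma^*\mathcal E$ without zeros gives a continuous choice of nonzero vectors in $\mathcal E_p$ for $y\in Z\cap W$.

By (8), constancy of the rank on $Z$, and polynomial approximation on the compact set $Z\cap W$, there is a polynomial map $e$ with

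$$e(y)\notin\operatorname{range}\nabla Q(y)\qquad(y\in Z\cap W).\tag{9}$$

We claim that $Q+\delta e$ has no zero on $W$ for all small $\delta>0$. Otherwise $Q(y_k)=-\delta_ke(y_k)$ with $\delta_k\downarrow0$ and $y_k\to y\in Z\cap W$. Since $e(y)\ne0$, we have $y_k\notin Z$ for large $k$.

Let $\bar y_k$ be a point of $Z$ nearest to $y_k$. Along a subsequence, $(y_k-\bar y_k)/|y_k-\bar y_k|$ converges to a unit vector $v$ normal to $Z$ at $y$. Then

$$-\frac{\delta_k\,e(y_k)}{|y_k-\bar y_k|}=\frac{Q(y_k)}{|y_k-\bar y_k|}\longrightarrow\nabla Q(y)v ,$$

and the limit is nonzero by (8). So $e(y)$ is a multiple of $\nabla Q(y)v$, contrary to (9). This proves the claim.

Choose $D\ge\max\{3,\deg e\}$ and set

$$f=-\tau,\qquad h(\tau,z)=h^0(\tau,z)+\big(\tau^De(y/\tau),\,0\big).$$

These polynomials have the prescribed Taylor polynomials. If $h(\tau,\tau z)=0$ with $\tau>0$, then $y\in W$ and $Q(y)+\tau^{D-2}e(y)=0$. This is impossible for small $\tau$. Thus $0$ is a local solution.

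*Step 3: a $C^2$ realization gives a section without zeros.* Let $f,h$ be a $C^2$ realization, and put $F_\tau(z)=\tau^{-2}h(\tau,\tau z)$. As $\tau\downarrow0$, $F_\tau$ tends to $F$ in $C^1$ on compact sets.

For $x\in X$ let $p=\gamma(x)$ and $z(x)=(x,p,0,s(x))$, where $s_i(x)=\sqrt{-q_i(x,p,0)}>0$. Then $F(z(x))=0$. Let $\Pi_x$ be the orthogonal projection of $\mathbb R\times\Lambda\times\mathbb R^m$ onto $\mathbb R\times\mathcal E_p^\perp\times\mathbb R^m$. Consider the slice

$$z(x)+(0,\lambda p,\omega,\sigma),\qquad(\lambda,\omega,\sigma)\in\mathbb R\times\mathcal E_p^\perp\times\mathbb R^m .$$

The derivative of $\Pi_xF$ along this slice at $z(x)$ is block triangular. Its diagonal blocks are $2$, $(1-T_p)|_{\mathcal E_p^\perp}$ and $\operatorname{diag}(2s_i(x))$. It is therefore invertible, uniformly over the compact set $X$.

For small $\tau>0$, the contraction principle gives a unique point $z_\tau(x)$ in the slice, near $z(x)$, with $\Pi_xF_\tau(z_\tau(x))=0$. This point depends continuously on $x$. So $x\mapsto F_\tau(z_\tau(x))$ is a continuous section of $\gamma^*\mathcal E$.

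A zero of this section would give a feasible point $(\tau,\tau z_\tau(x))$, at distance $O(\tau)$ from $0$, with objective value $-\tau+o(\tau)<0$. For small $\tau$ this contradicts local optimality. Hence the section has no zero.

Steps 2 and 3 reduce the problem of Lemma 5.1 to realizability, both for polynomials and for $C^2$ functions. □

*Proof of Corollary 1.5.* In each setting we have constructed a computable family of data on which realizability is undecidable and is equivalent to polynomial realizability. For fixed $D$, the existence of a polynomial realization of degree at most $D$ is a first order statement about the coefficients, so it is decidable. A computable degree bound would therefore decide realizability on the family. This proves (ii).

Suppose that a procedure as in (i) missed only finitely many nonrealizable members of the family. Add these to its list of rejections, and run it in parallel with the tests for $D=1,2,\dots$. On each member of the family, either the procedure rejects or one of the tests succeeds, and the outcome decides realizability. This contradiction proves (i). □

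## REFERENCES

[1] V. I. Arnold, *Local problems of analysis*, Moscow Univ. Math. Bull. **25** (1970).

[2] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

[3] M. F. Atiyah, N. J. Hitchin and I. M. Singer, *Self-duality in four-dimensional Riemannian geometry*, Proc. Roy. Soc. London Ser. A **362** (1978), pp. 425–461.

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[5] A. Bressan, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim. **45** (2007), pp. 2054–2064.

[6] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, *Extendability of continuous maps is undecidable*, Discrete Comput. Geom. **51** (2014), pp. 24–66; arXiv:1302.2370.

[7] F. H. Clarke, *A new approach to Lagrange multipliers*, Math. Oper. Res. **1** (1976), pp. 165–174.

[8] S. Di, *Classical optimality conditions under weaker assumptions*, SIAM J. Optim. **6** (1996), pp. 178–197.

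[9] P. Franek and M. Krčál, *Robust satisfiability of systems of equations*, J. ACM **62** (2015); arXiv:1402.0858.

[10] H. Gfrerer, *Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints*, SIAM J. Optim. **24** (2014), pp. 898–931.

[11] H. Halkin, *Implicit functions and optimization problems without continuous differentiability of the data*, SIAM J. Control **12** (1974), pp. 229–236.

[12] A. Hatcher, *Algebraic Topology*, Cambridge University Press, Cambridge, 2002.

[13] L. Hurwicz and M. K. Richter, *Optimization and Lagrange multipliers: non-$C^1$ constraints and "minimal" constraint qualifications*, Discussion Paper 280, Center for Economic Research, University of Minnesota, 1995.

[14] A. D. Ioffe, *A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints*, Math. Programming **58** (1993), pp. 137–145.

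[15] F. Manin and S. Weinberger, *Algorithmic aspects of immersibility and embeddability*, arXiv:1812.09413.

[16] M. Motta, M. Palladino and F. Rampazzo, *Minimizers that are not impulsive minimizers and higher order abnormality*, arXiv:2603.11302.

[17] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Programming **39** (1987), pp. 117–129.

[18] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res. **25** (2000), pp. 1–22.

[19] H. J. Sussmann, *On the validity of the transversality condition for different concepts of tangent cone to a set*, Proc. 45th IEEE Conference on Decision and Control, 2006.

[20] L. Vokřínek, *Decidability of the extension problem for maps into odd-dimensional spheres*, Discrete Comput. Geom. **57** (2017), pp. 1–11; arXiv:1401.3758.

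[21] J. J. Ye, *Multiplier rules under mixed assumptions of differentiability and Lipschitz continuity*, SIAM J. Control Optim. **39** (2001), pp. 1441–1460.

[22] J. J. Ye, *Nondifferentiable multiplier rules for optimization and bilevel optimization problems*, SIAM J. Optim. **15** (2004), pp. 252–274.

[23] J. J. Ye, *Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints*, J. Math. Anal. Appl. **307** (2005), pp. 350–369.
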